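# Selecting One of the k Best: Tight Round Bounds for Noisy Playoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler, Gemmell, Harchol-Balter, Karp and Kenyon asked how many rounds a playoff needs if its champion only has to be among the $k$ best of $n$ players. Each player plays at most one game per round. We assume that $k\le n/2$, that the best player is at no disadvantage against anyone, and that it has a known advantage of at least $\epsilon\le 1/4$ against everyone outside the top $k$. For error probability $\Delta\le 1/100$ we determine the worst-case expected number of rounds, up to constant factors, in all three of their models. It is $\epsilon^{-2}\lg(n/\Delta)$ in the discriminating model. Strong transitivity adds $\epsilon^{-2}\min(k,1/\Delta)$, and an adversary adds $\epsilon^{-2}k\lg(1/\Delta)$. In particular, under strong transitivity the length of a playoff can grow linearly in $1/\Delta$, rather than logarithmically.

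## 1 Introduction

A playoff is often considered a success if it crowns one of the strongest players, whether or not it finds the very best. This relaxation matters most when the leaders are so evenly matched that separating them would take too long. Adler, Gemmell, Harchol-Balter, Karp and Kenyon [AGHKK] studied playoffs that select the best player, and left the relaxed problem open. In this paper we determine what the relaxation can save.

There are $n$ players, with hidden indices $1,\dots,n$. Players $1,\dots,k$ are *good* and the others are *bad*. Player 1 wins each game against Player $j$ independently with probability $p_{1j}$, where

$$p_{1j}\ge \tfrac12\ \text{ for all } j,\qquad p_{1j}\ge\tfrac12+\epsilon\ \text{ for } j>k. \tag{1}$$

In each round an algorithm, which may be randomized, chooses disjoint pairs of players, and each pair plays one game. The algorithm is given $n,k,\epsilon$ and $\Delta$. It must name a good player with probability at least $1-\Delta$. The remaining games are governed by one of the three models of [AGHKK].

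**The Adversary Model.** An adversary decides every game in which Player 1 takes no part. It knows the past, but cannot foresee the algorithm's coin flips or Player 1's results.

**The Strong Transitivity Model.** All games are independent, and $i$ beats $j$ with probability $p_{ij}=1-p_{ji}$. For $i<j<l$ we have $p_{ij},p_{jl}\ge 1/2$ and $p_{il}\ge\max(p_{ij},p_{jl})$. With $p_{ii}=1/2$, this says that $p_{ij}$ is nonincreasing in $i$ and nondecreasing in $j$.

**The Discriminating Model.** The matrix is strongly transitive, and also $p_{hi}\,p_{lj}\ge p_{hj}\,p_{li}$ whenever $h<l$ and $i<j$. This is the ratio condition of [AGHKK], written as a product. It holds for Bradley–Terry matrices, in which $p_{ij}=w_i/(w_i+w_j)$ with $w_1\ge\dots\ge w_n>0$.

Let $T_{ADV}$, $T_{TRANS}$ and $T_{DISC}$ be the optimal expected numbers of rounds, in the worst case over all instances of the model that satisfy (1). Then $T_{DISC}\le T_{TRANS}\le T_{ADV}$.

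### 1.1 Main Results

Throughout, $1\le k\le n/2$ and $0<\epsilon\le1/4$. For every $\Delta\le 1/100$ we prove the following bounds, with absolute constants.

| Model | Expected number of rounds |
|---|---|
| DISC | $\Theta\big(\epsilon^{-2}\lg(n/\Delta)\big)$ |
| TRANS | $\Theta\big(\epsilon^{-2}(\lg(n/\Delta)+\min(k,1/\Delta))\big)$ |
| ADV | $\Theta\big(\epsilon^{-2}(\lg(n/\Delta)+k\lg(1/\Delta))\big)$ |

The known-probability bounds of [AGHKK] depend on Player 1's advantage over Player 2. One might hope that relaxing the goal would allow the advantage over Player $k+1$ to take its place. The table shows that this is possible in the discriminating model and impossible, in general, in the other two. The lower bounds that depend on $k$ hold even for algorithms that are told the row $(p_{1j})$.

The relaxation also pulls the models apart. For selecting the best player with known win probabilities and constant $\Delta$, the bounds of [AGHKK] place all three within a factor $O(\lg\lg n)$ of each other. Here, for $k=\lfloor n/2\rfloor$, $\Delta=n^{-1/2}$ and constant $\epsilon$, they require $\Theta(\lg n)$, $\Theta(\sqrt n)$ and $\Theta(n\lg n)$ rounds.

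Sections 3, 4 and 5 contain the lower bounds. Section 4 gives the example responsible for the term $1/\Delta$.

Section 6 analyzes a league with promotion and relegation, on which all the upper bounds rest. Under strong transitivity, a player who is held out of the top division can only be held out by strong opponents, and these opponents must then reach the top division in large numbers. In Section 7 we use this to certify that no good player has been lost, and we obtain the upper bounds on $T_{DISC}$ and $T_{TRANS}$. Section 8 treats the adversary model. We have not tried to optimize the constants, which are very large.

## 2 Previous Results

Feige, Raghavan, Peleg and Upfal [FRPU] find the best player in $O(\lg n)$ rounds when $\Delta$ and the error rate of a game are constants. The paper [AGHKK] allows unequal win probabilities and introduces the three models. Both papers concern the case $k=1$.

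Leucci and Liu [LL] select one of the $k$ best elements when every comparison has the same error probability. They count comparisons rather than rounds, and their model has no evenly matched pairs.

The closest work on our problem is that of Falahatgar et al. They find a player against whom Player 1 has advantage at most $\epsilon$ using $O(n\epsilon^{-2}\lg(1/\Delta))$ games. They first did this under strong transitivity and a triangle inequality [FOPS], and then under strong transitivity alone [FHOPR]; see also [RLS]. Run with $\epsilon/2$, the second algorithm solves our problem. So the number of *games* needed under strong transitivity is logarithmic in $1/\Delta$, and we show that this fails for rounds. The work on parallel noisy selection in [BMW] and [CMM] lets an element take part in many comparisons per round, and so measures a different resource.

We borrow several ideas.

- Hiding lopsided pairs among fair ones is the idea of the ranking lower bound in [FHOPR].
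- Section 5 adapts the usual change-of-measure argument for Condorcet winners (see [STV]), and is related to Theorem 7 of [AGHKK].
- The drift argument of Lemma 5 is in the spirit of the random walks in [FRPU].
- The schedule of accuracies in Lemma 9 comes from median elimination [EMM].

We use the standard Chernoff, Hoeffding and Azuma inequalities without further comment.

## 3 A Lower Bound on $T_{DISC}$

We prove all the lower bounds for $\Delta\le1/30$. We use the following form of Lemma 1 of [KCG].

**Lemma 1** *Let $P$ and $P'$ be two assignments of win probabilities in $[\frac12-\epsilon,\frac12+\epsilon]$ to the pairs of players. Let $N$ count the games that an algorithm plays between pairs on which $P$ and $P'$ differ. If $E$ is the event that the algorithm stops with its output in a given set, then*
$$22\,\epsilon^2\,\mathbf E_P[N]\ \ge\ P(E)\ln\frac1{P'(E)}-\ln 2 .$$

The cited lemma bounds the divergence $\mathrm{kl}(P(E),P'(E))$ by the expected sum of the divergences of the games played. Each of these is at most $(2\epsilon)^2/(3/16)\le22\epsilon^2$, and $\mathrm{kl}(a,b)\ge a\ln(1/b)-\ln2$. The algorithm need not stop under $P'$, since we can cut the run off after a fixed number of rounds and pass to the limit.

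**Theorem 2** $T_{DISC}=\Omega(\epsilon^{-2}\lg(n/\Delta))$.

**Proof.** Under $P_u$, player $u$ beats everyone with probability $\frac12+\epsilon$, and all other games are fair. This is a Bradley–Terry matrix however the other players are ranked. If they are ranked at random, an output other than $u$ is bad with probability $(n-k)/(n-1)\ge1/2$. So a correct algorithm outputs $u$ with $P_u$-probability at least $1-2\Delta\ge 14/15$.

Let $T$ bound its expected number of rounds, and let $P_0$ make every game fair. Choose $u$ with $P_0(\text{output}=u)\le1/n$, and choose any $v\ne u$. Lemma 1, applied to $(P_u,P_0)$ and to $(P_u,P_v)$, gives
$$22\epsilon^2T\ge\tfrac{14}{15}\ln n-\ln2,\qquad 44\epsilon^2T\ge\tfrac{14}{15}\ln\tfrac1{2\Delta}-\ln2 .$$
Adding the two inequalities proves the theorem. □

## 4 A Lower Bound on $T_{TRANS}$

In the following example a few bad players are perfectly matched with every good player except Player 1. To avoid naming one of them, an algorithm must discover some of Player 1's lopsided pairings.

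Put $b=\lceil4\Delta k\rceil\le k$, $m=k+b\le n$ and $\beta=b/m$. Then
$$\beta\ge2\Delta,\qquad 1/\beta\ge\min(k,1/\Delta)/5 .$$
For $i<j$ define
$$p_{ij}=\begin{cases}\frac12+\epsilon&\text{if } i=1 \text{ and } j>k,\ \text{ or if } i\le m<j,\\[2pt] \frac12&\text{otherwise.}\end{cases}$$
This matrix is strongly transitive and satisfies (1). We call Players $1,\dots,m$ the *core*.

**Theorem 3** $T_{TRANS}\ge \min(k,1/\Delta)/(5\cdot10^{6}\,\epsilon^{2})$.

**Proof.** Fix the set of players that forms the core. Choose Player 1 to be a uniformly random member $u$ of it, and choose the set $B$ of Players $k+1,\dots,m$ uniformly from the rest of the core. Let $\bar P$ be the resulting law of the run. Let $P_0$ be the law when all games inside the core are fair and the other games are unchanged.

Put $\tau=10^{-5}/(\beta\epsilon^2)$, and suppose that the algorithm uses at most $\tau/10$ rounds in expectation. We show that it errs with probability greater than $\Delta$.

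A *history* records the coin flips and results until the algorithm stops or completes $\lfloor\tau\rfloor$ rounds. For core players $x$ and $y$, let $N_{xy}$ be the number of their games, and let $D_{xy}=-D_{yx}$ be the wins of $x$ minus the wins of $y$ in those games. The likelihood ratio $L$ of a history under $(u,B)$, relative to $P_0$, satisfies
$$\ln L=\sum_{y\in B}\Big(\mu D_{uy}-\frac g2N_{uy}\Big),$$
where $\mu=\frac12\ln\frac{1+2\epsilon}{1-2\epsilon}\le4\epsilon$ and $g=-\ln(1-4\epsilon^2)\le6\epsilon^2$. Note that $g\beta\tau\le6\cdot10^{-5}$. We fix a history and average over $(u,B)$ in two ways.

*Without conditioning.* For each ordered pair $x\neq y$ in the core, the event that $u=x$ and $y\in B$ has probability $\beta/(m-1)$. The terms $D_{xy}$ therefore cancel. At most $m\tau/2\le(m-1)\tau$ games are played inside the core, so $\mathbf E\ln L\ge-g\beta\tau$. By Jensen's inequality,
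$$\mathbf E\,L\ \ge\ 0.9. \tag{2}$$

*Given that a core player $z$ lies in $B$.* Now $u$ is uniform among the other $m-1$ core players. Write $D_z=\sum_yD_{zy}$. Since $z$ plays at most $\tau$ games and $1/(m-1)\le2\beta$, the term $y=z$ contributes at least $-\mu D_z/(m-1)-g\beta\tau$ to the expectation of $\ln L$.

The ordered pairs that avoid $z$ all have the same probability, which is at most $2\beta/(m-1)$. Their terms $D_{xy}$ again cancel. They account for at most $(m-1)\tau/2$ games, so they contribute at least $-g\beta\tau$.

Call the history *balanced* if $D_x\le\sqrt{10m\tau}$ for every core player $x$. In that case
$$\frac{\mu D_z}{m-1}\le8\epsilon\sqrt{10\tau/m}=\frac{0.08}{\sqrt b}\le0.08 .$$
So for a balanced history Jensen's inequality gives
$$\mathbf E[L\mid z\in B]\ \ge\ e^{-0.081}\ \ge\ 0.9. \tag{3}$$

Under $P_0$ each $D_x$ is a stopped martingale with at most $\tau$ steps of size at most 1. The expectation of $\sum_xD_x^2$ is thus at most $m\tau$, and the history is balanced with probability at least $0.9$. The algorithm fails to stop within $\tau$ rounds with $\bar P$-probability at most $0.1$, and hence, by (2), with $P_0$-probability at most $0.2$. The balanced histories in which it stops therefore have $P_0$-probability at least $0.7$.

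Consider such a history, with output $z$. If $z$ is in the core, the joint density of this history and an error, relative to $P_0$, is $\beta\,\mathbf E[L\mid z\in B]\ge0.9\beta$. If $z$ is outside the core it is certainly bad, and the density is at least $0.9$ by (2). The probability of error is therefore at least $0.63\beta>\Delta$. □

## 5 A Lower Bound on $T_{ADV}$

**Theorem 4** $T_{ADV}=\Omega(\epsilon^{-2}k\lg(1/\Delta))$.

**Proof.** Divide the players into a player $w$, a set $X$ of size $k$, and a set $Z$ of size $n-k-1\ge k-1$. Fix $Z_0\subseteq Z$ of size $k-1$. We consider two kinds of instance.

1. Under $P$, player $w$ has advantage $\epsilon$ over everyone outside $Z_0\cup\{w\}$, and each member of $X$ has advantage $\epsilon$ over each member of $Z$. All other games are fair. Player 1 is $w$, and the good players are $Z_0\cup\{w\}$.

2. For $x\in X$, the instance $P_x$ differs from $P$ only in that $x$ has advantage $\epsilon$ over $w$. Player 1 is $x$, and the good players are $X$.

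All these instances satisfy (1). The output lies in $Z_0\cup\{w\}$ with probability at least $1-\Delta$ under $P$, and at most $\Delta$ under $P_x$. By Lemma 1, under $P$ the expected number of games between $w$ and $x$ is $\Omega(\epsilon^{-2}\lg(1/\Delta))$. There are $k$ choices of $x$, and $w$ plays at most once per round. □

**Known rows and ties.** All instances in Theorems 3 and 4 have the same first row, so knowing it does not help.

In [AGHKK] every $p_{1j}$ is strictly greater than $1/2$. This changes only the constants. Raise $p_{12},\dots,p_{1k}$ to $\frac12+\theta$ for a small $\theta>0$, which preserves strong transitivity. Take an algorithm for the new row with error $\Delta\le1/100$ and expected length at most $T$, and stop it after $T/\Delta$ rounds. If $\theta\le\Delta^2/T$, then on the original instances it has error at most $3\Delta\le1/30$ and expected length at most $2T$. Thus the bounds persist for all sufficiently small $\theta$.

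## 6 A League with Promotion and Relegation

A *$\rho$-match* consists of $r$ games between two players, where $r$ is the least odd integer above $8\epsilon^{-2}\ln(1/\rho)$. A player *wins* the match by taking a majority of the games, and *routs* the opponent by taking at least $(\frac12+\frac\epsilon2)r$ of them. Hoeffding's inequality gives:

- If $p_{xy}\ge\frac12+\frac\epsilon4$, then $x$ loses the match with probability at most $\rho$.
- If $p_{xy}\le\frac12+\frac\epsilon4$, then $x$ routs $y$ with probability at most $\rho$.
- If $p_{xy}\ge\frac12+\epsilon$, then $x$ routs $y$ with probability at least $1-\rho$.

Fix the constants $q=10^{-9}$ and $\gamma=10^{-5}$, and put $K=10^6k$ and $\delta=\Delta/12$. A *match* means a $q$-match. A *phase* is the $O(\epsilon^{-2})$ rounds needed to play a set of disjoint matches. Let $t=c_0\lceil\lg(n/\delta)\rceil$, where $c_0$ is a sufficiently large absolute constant.

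```
Program League
  Division i = 0, 1, 2, ... has 4 * 3^i * K places.
  Fill the places with the players, starting from division 0.
  Fill all remaining places with dummies.
  Do for t seasons:
     Split each division uniformly at random into groups of four.
     Each group plays a knockout: two matches and then a final.
     Each group winner moves from division i to max(i-1, 0).
     The other three move from division i to i+1.
  A real player qualifies if it began at least t/2 seasons
     in division 0.
```

A dummy forfeits every game against a real player, and games between dummies are settled by a coin.

The divisions keep their sizes. Division $i\ge1$ receives $3^iK$ players from above and $3^{i+1}K$ from below, while division 0 keeps $K$ and receives $3K$. Every real player starts in a division numbered at most $\lg n$. The league lasts $2t$ phases, and at most $8K$ players qualify.

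### 6.1 The Best Player

**Lemma 5** *In the adversary model, Player 1 qualifies with probability at least $1-\delta/n$.*

**Proof.** Given the past, Player 1 fails to win its group with probability at most $3(k-1)/(4K-1)+2q<1/10$. Except with probability $e^{-t/50}\le\delta/n$, the number $\ell$ of such failures is at most $t/5$. Each season that it begins outside division 0 ends in a failure or a promotion, and there are at most $\lg n+\ell$ promotions. The number of these seasons is at most $\lg n+2\ell\le t/2$. □

### 6.2 The Other Strong Players

We now assume strong transitivity. Let $R$ be the distribution of the occupant of a uniformly random place in division 0 at the start of a uniformly random season.

**Lemma 6** *Let $A=\{1,\dots,a\}$, and let $y\in A$ satisfy $p_{yj}\ge\frac12+\frac\epsilon4$ for all $j>a$. With probability at least $1-\delta/n$, either $y$ qualifies or $R(A)\ge\gamma$.*

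**Proof.** At the start of season $s$, let $i_s$ be the division of $y$, and let $d_i(s)$ be the fraction of the places in division $i$ held by members of $A$. Put
$$Y=|\{s\le t: i_s=0\}|,\qquad D=\sum_{s\le t}d_0(s)=tR(A).$$

We follow $y$ with a slowly rising *marker*, defined by
$$\xi_1=i_1,\qquad \xi_{s+1}=\max\big(\xi_s-\tfrac1{12},\ i_{s+1}\big).$$
Thus $\xi_s\ge i_s\ge0$. With $h(u)=\max(0,1-2^{-u})$, define
$$W_s=\sum_i d_i(s)\,h(\xi_s-i),\qquad M_s=\sum_{i\le\xi_s}d_i(s)\,2^{\,i-\xi_s}.$$
The quantity $M_s$ measures the density of $A$ near the marker. The potential $W_s$ satisfies $0\le W_s\le\lg n+2$, because each division $i\le\log_3n$ contributes at most 1 and all the others together contribute at most $1/4$.

We show first that $\sum_s M_s$ is small unless $D$ is large, and then that $y$ rises unless $\sum_s M_s$ is large.

*Step 1: the potential.* Put $f(i)=3^{-i}h(\xi_s-\frac1{12}-i)$, which is nonincreasing in $i$. Let $W'_s$ be the sum, over the members of $A$, of $f(i)/(4K)$ at the division $i$ occupied after season $s$. Since $h$ is nondecreasing, $W'_s\le W_{s+1}$.

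Condition on the past and on this season's groups. A member of $A$ wins a match against a nonmember with probability at least $1/2$. So a group containing $j$ members of $A$ is won by one of them with probability at least $j/4$. If the group lies in division $i\ge1$, its expected contribution to $4KW'_s$ is therefore at least
$$j\Big(\tfrac14f(i-1)+\tfrac34f(i+1)\Big)=j\,3^{-i}\Big(\tfrac34h(u+1-\tfrac1{12})+\tfrac14h(u-1-\tfrac1{12})\Big),$$
where $u=\xi_s-i$. If $u<0$, the last bracket is at least $0=h(u)$. If $u\ge0$, it is at least
$$1-\tfrac78\,2^{1/12}\,2^{-u}\ \ge\ h(u)+\tfrac1{16}2^{-u}.$$
Division 0 contributes at least 0 to $W'_s$ and at most $d_0(s)$ to $W_s+M_s/16$. Hence
$$X_s=W_s+M_s/16-d_0(s)-W'_s$$
has conditional expectation at most 0.

Under this conditioning the groups are independent. Division $i$ has $3^iK$ groups, and the contribution of each to $W'_s$ varies over an interval of length at most $3^{1-i}/(4K)$. The squares of these lengths sum to at most $27/(32K)<1$. By Hoeffding's lemma, $\mathbf E[e^{\theta X_s}\mid\text{past}]\le e^{\theta^2/8}$ for all $\theta>0$. Consequently $\sum_sX_s\le\gamma t$, except with probability $e^{-2\gamma^2t}$. Telescoping, we obtain
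$$\sum_{s\le t}M_s\ \le\ 16\,(\gamma t+D+\lg n+2). \tag{4}$$

*Step 2: the marker.* Call season $s$ a *setback* if $i_s>\xi_s-2$ and $y$ does not win its group. Let $Z$ be the number of setbacks. The definition of the marker gives
$$\xi_{s+1}\le\xi_s-\tfrac1{12}+\tfrac1{12}\mathbf 1[i_s=0]+2\cdot\mathbf 1[s\text{ is a setback}].$$
Since $\xi_1\le\lg n$ and $\xi_{t+1}\ge0$, it follows that
$$t/12\ \le\ \lg n+Y/12+2Z. \tag{5}$$

The group of $y$ contains another member of $A$ with probability at most $3d_{i_s}(s)$. If it does not, $y$ fails to win with probability at most $2q$. When $i_s>\xi_s-2$ we have $d_{i_s}(s)\le4M_s$. So a setback has conditional probability at most $12M_s+2q$. By Azuma's inequality, except with probability $e^{-2\gamma^2t}$,
$$Z\ \le\ 12\sum_{s\le t}M_s+(2q+\gamma)t. \tag{6}$$

Suppose that (4) and (6) hold, but $Y<t/2$ and $D<\gamma t$. Then (5) gives
$$t/12\ \le\ t/24+(770\gamma+4q)\,t+385(\lg n+2),$$
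which is false for $t\ge10^5(\lg n+2)$. Finally, $2e^{-2\gamma^2t}\le\delta/n$ when $c_0$ is large. □

## 7 Upper Bounds on $T_{DISC}$ and $T_{TRANS}$

In this section the matrix is strongly transitive. Let $\pi(x,y)$ be the probability that $x$ routs $y$ in a match. It is nonincreasing in $x$ and nondecreasing in $y$. A match of a player against itself is simulated with fair coins, and $\pi(x,y)=1$ if $y$ is a dummy.

We will need to estimate average results against a set of opponents. Suppose that $|X|\le2|U|$. Split $X$ into two parts of size at most $|U|$, and map each part into $U$ by a uniformly random injection. The matches specified by one injection form paths and cycles, and fit into three phases. So in six phases every $x\in X$ can meet a uniformly random member of $U$.

With $O(\lg(n/\delta))$ repetitions, we estimate the average probability of routing, or of being routed, for all $x\in X$ at once. The estimates have any fixed constant accuracy, and fail with probability at most $\delta$. The same method samples opponents from $R$: in each repetition, take $U$ to be division 0 of a random season.

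### 7.1 Keeping All the Good Players

Put $\eta=10^{-6}$, and let $\sigma(x)$ be the expectation of $\pi(x,z)$ when $z$ is drawn from $R$.

```
Program Qualify
  Run League, and let Q be the set of qualifiers.
  Estimate sigma(x) to within eta for every x in Q.
  Let H be the set of x in Q with estimate >= 1 - 4*eta.
  If |H| <= k: declare the player with the largest estimate champion.
  Else: return Q.
```

Here and below, if a set from which we must choose is empty, we name an arbitrary player.

**Lemma 7** *Qualify takes $O(\lg(n/\delta))$ phases. With probability at least $1-3\delta$, it either declares a good champion or returns a set of size at most $8K$ that contains Players $1,\dots,k+1$.*

**Proof.** Apply Lemma 6 with $A=\{j:p_{k+1,j}<\frac12+\frac\epsilon4\}$ to each $y\le k+1$. With probability at least $1-3\delta$, all these applications succeed, Player 1 qualifies, and all the estimates are accurate. Assume that this happens.

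If $R(A)\ge\gamma$, then $\sigma(k+1)\le1-\gamma(1-q)<1-9\eta$. Since $\sigma$ is nonincreasing, we conclude:

> If some bad player $x$ has $\sigma(x)\ge1-9\eta$, then Players $1,\dots,k+1$ all qualify.

If $|H|>k$, then $H$ contains a bad player $x$, and $\sigma(x)\ge1-5\eta$. So the returned set is as claimed.

Suppose that $|H|\le k$, and let $z$ be the champion. We have $\sigma(1)\ge1-q-k/(4K)\ge1-\eta$, and so $\sigma(z)\ge1-3\eta$. If $z$ were bad, Players $1,\dots,k+1$ would all qualify and would all have $\sigma\ge1-3\eta$. They would then all lie in $H$, a contradiction. □

### 7.2 Discriminating Matrices

**Theorem 8** $T_{DISC}=O(\epsilon^{-2}\lg(n/\Delta))$.

**Proof.** Run Qualify, and suppose that it returns a set $Q$ as in Lemma 7. Let $s(x)$ be the average of $p_{xj}$ over $j\in Q$. This is nonincreasing in $x$.

For $1<j\le k$, write $p_{1j}=\frac12+a$ and $p_{j,k+1}=\frac12+a'$. The discriminating condition gives $p_{1j}\,p_{j,k+1}\ge p_{1,k+1}\,p_{jj}$, and hence $a+a'+2aa'\ge\epsilon$. Since $2aa'\le a$, we obtain
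$$p_{1j}-p_{k+1,j}=a+a'\ge\epsilon/2 .$$
The difference $p_{1j}-p_{k+1,j}$ is at least $\epsilon$ for $j=1$ and $j=k+1$, and it is nonnegative for every $j$. So $s(1)$ exceeds $s(x)$ by at least $\epsilon k/(16K)=\Omega(\epsilon)$ for every bad $x$.

Estimate each $s(x)$ to within a third of this gap, using single games in place of matches. This takes $O(\epsilon^{-2}\lg(n/\delta))$ rounds and fails with probability at most $\delta$. Output the player with the largest estimate. The total error probability is at most $4\delta\le\Delta$. □

### 7.3 Strongly Transitive Matrices

Theorem 3 shows that we must now search for a lopsided pair. Define the *value* of a pair $\{x,y\}$ as $\max(\pi(x,y),\pi(y,x))$.

**Lemma 9** *Let $B$ contain Player 1, and suppose that at least a fraction $\beta>0$ of $B$ is bad, where $\beta$ is known. In $O(1/\beta)$ phases we can find a matching on $B$ that, with probability at least $0.8$, contains a pair of value at least $0.8$.*

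**Proof.** Draw $N$ independent, uniformly random maximum matchings on $B$, where $N$ is the least power of two above $20/\beta$. Except with probability $e^{-20}$, one of them pairs Player 1 with a bad player, and so contains a pair of value at least $1-q$.

We merge the matchings two at a time, in stages $j=1,\dots,\lg N$. To merge two matchings in stage $j$, play each of their pairs $n_j$ times and estimate its value. Then scan the pairs in order of decreasing estimate, keeping a pair if it is disjoint from all those already kept.

Let $e$ be a pair of largest value at the start of the stage. Either $e$ is kept, or one of the at most two pairs that meet it in the other matching is kept and has an estimate at least as large. With $n_j=O(j/0.81^{\,j})$, these three estimates are all accurate to within $0.9^{\,j}/100$, except with probability $2^{-j}/10$. The largest value then falls by at most $2\cdot0.9^{\,j}/100$ in this stage.

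Over all stages, the total fall is at most $0.18$ and the total failure probability is at most $0.1$. The number of phases is $\sum_jn_jN/2^{j-1}=O(N)$. □

For a set $Q$ of qualifiers, let $\lambda(y)$ be the average of $\pi(x,y)$ over $x\in Q$. This is nondecreasing in $y$.

```
Program Good-Player-Transitive
  1. Run Qualify. Stop if it declares a champion.
  2. Estimate lambda(y) to within q for every y in Q.
     If at most k players have estimate <= 4q:
        output the player with the smallest estimate.
  3. Let B be the set of players with estimate <= 6q,
        and let beta = (|B| - k)/|B|.
     If beta <= delta: output a uniformly random member of B.
  4. Find a matching on B by Lemma 9.
     Play each of its pairs enough times to estimate all their
        rout probabilities to within 0.1, with error at most delta.
     If some player routed its opponent at least half the time:
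        output that player.
     Else: start again from step 1.
```

**Theorem 10** $T_{TRANS}=O\big(\epsilon^{-2}(\lg(n/\Delta)+\min(k,1/\Delta))\big)$.

**Proof.** Step 4 is reached only if $k<|B|\le8K$ and $\beta>\delta$. In that case $1/\beta\le\min(8K,1/\delta)$. So one attempt always takes $O(\lg(n/\Delta)+\min(k,1/\Delta))$ phases.

Except with probability $5\delta$, Qualify succeeds and the estimates in steps 2 and 4 are accurate. Assume this. If the attempt passes step 1, then $Q$ contains Players $1,\dots,k+1$. We check the three remaining ways to produce an output.

- *Step 2.* Since $\lambda(1)\le q$, the output $z$ has $\lambda(z)\le3q$. If $z$ were bad, Players $1,\dots,k+1$ would all have estimates at most $4q$, contrary to the test. So $z$ is good.

- *Step 3.* Some bad player has estimate at most $4q$. So every good player has $\lambda\le5q$ and lies in $B$. Exactly a fraction $\beta$ of $B$ is therefore bad, and an output at this step is wrong with probability at most $\delta$.

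- *Step 4.* Let $x$ be bad and let $y\in B$. Each of the $k$ good players routs $y$ with probability at least $\pi(x,y)$. Hence
$$\pi(x,y)\le\frac{8K}k\,\lambda(y)\le8\cdot10^6\cdot7q<0.1 .$$
The player who is output routs a member of $B$ with probability at least $0.4$, and so is good.

An attempt thus gives a wrong output with probability at most $6\delta$. By Lemma 9, it gives some output with probability at least $0.8-5\delta\ge1/2$. The attempts are independent, so their expected number is at most 2, and the error probability is at most $12\delta=\Delta$. □

The extra term comes from players just below rank $k$. Suppose it is known that $p_{1j}\ge\frac12+\epsilon$ for all $j>k/2$. Then Player 1 has advantage $\epsilon$ over a constant fraction of $B$, so $O(1)$ matchings suffice in Lemma 9. In that case the same algorithm takes $O(\epsilon^{-2}\lg(n/\Delta))$ expected rounds.

## 8 An Upper Bound on $T_{ADV}$

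By Lemma 5 we can reduce the field to $O(k)$ players. A round robin among them would cost $O(k\lg(k/\Delta))$ phases. To remove the extra $\lg k$, we treat each player both as a *candidate* for the title and as a *judge* of the others. We dismiss a judge once it has little left to object to.

In the following program $\alpha\le1/100$. A candidate who is routed by a judge is removed from $Y$, but may continue as a judge. No player meets itself. If $|Y|\le m/2$ after any trial or after the last set of matches, the program immediately returns $Y$.

```
Program Halve-or-Choose(S, alpha)
  Let m = |S|, Y = S (candidates), J = S (judges), h = m.
  While h > alpha^(-8):
     Let g = ceil(sqrt(h)).
     Do ceil(64/alpha) trials:
        Split J into g panels of at most g judges each.
        Split Y uniformly at random into g blocks whose sizes
           differ by at most 1.
        Each judge in panel i plays an h^(-2)-match against each
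           candidate in block i.
        Dismiss each judge who routed less than a fraction alpha/4
           of its block.
     Replace h by h/2.
  Each judge plays an alpha^9-match against each candidate.
  Declare a uniformly random member of Y champion.
```

**Lemma 11** *The program takes $O(m\lg(1/\alpha))$ phases. If Player 1 is in $S$, then with probability at least $1-5\alpha$ it either declares a good champion or returns a set of size at most $m/2$ that contains Player 1.*

**Proof.** Inside the loop we have $m\ge h>10^{16}$, $g\le2\sqrt h$ and $1/\alpha\le h^{1/8}$. Every block has at least $m/(4g)\ge\sqrt h/8$ members.

We first check that $|J|\le h$ always holds, so that the panels can be formed. Suppose that more than $h/2$ judges remain after a trial. They lie in at least $h/(2g)\ge g/8$ panels, so the trial removed at least
$$\frac g8\cdot\frac\alpha4\cdot\frac m{4g}=\frac{\alpha m}{128}$$
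candidates. If this happened in all $\lceil64/\alpha\rceil$ trials, the program would have returned. So $|J|\le h/2$ when $h$ is halved.

In one trial each player has $O(m/\sqrt h)$ matches, each lasting $O(\lg h)$ phases. Greedy edge coloring schedules them in $O(m\lg h/\sqrt h)$ phases. Summing over the trials and the values of $h$, the loop takes $O(m\sum_hh^{-3/8}\lg h)=O(m)$ phases. The last set of matches takes $O(m\lg(1/\alpha))$ phases.

Two things can go wrong in a trial.

1. *Player 1 is removed as a candidate.* This has probability at most $gh^{-2}$.

2. *Player 1 is dismissed as a judge, although at least a fraction $\alpha$ of $Y$ was bad when the trial began.* By the Chernoff bound for sampling without replacement, less than a fraction $\alpha/2$ of its block is bad with probability at most $e^{-\alpha\sqrt h/64}\le h^{-2}$. By Markov's inequality, it fails to rout more than half of the bad players in its block with probability at most $2h^{-2}$.

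Summed over all trials, these probabilities total at most $\sum_h65h^{1/8}\cdot3h^{-3/2}\le\alpha$. At most $\alpha^{-8}$ judges take part in the last set of matches, so Player 1 is removed there with probability at most $\alpha$.

It remains to consider the champion, who is drawn from more than $m/2$ candidates. Suppose that Player 1 was dismissed and the second event did not occur. Then fewer than $\alpha m$ bad candidates remain, and the champion is bad with probability at most $2\alpha$. If Player 1 was not dismissed, each bad candidate survives its last match against Player 1 with probability at most $\alpha^9$. This case contributes at most $2\alpha^9$. The total is at most $5\alpha$. □

**Theorem 12** $T_{ADV}=O\big(\epsilon^{-2}(\lg(n/\Delta)+k\lg(1/\Delta))\big)$.

**Proof.** Run League. Then apply Halve-or-Choose repeatedly, starting with the qualifiers, until a champion is declared or at most one player remains. In the latter case, output that player. In the $i$th call use $\alpha=\Delta/(10\cdot2^i)$.

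By Lemmas 5 and 11, the error probability is at most $\delta+\Delta/2\le\Delta$. The calls take
$$\sum_{i\ge1}O\big(K2^{-i}(\lg(1/\Delta)+i)\big)=O(k\lg(1/\Delta))$$
phases, and the league takes $O(\lg(n/\Delta))$. □

Theorems 2, 3 and 4 match Theorems 8, 10 and 12, which proves the table in Section 1.1.

## 9 Future Work

Our bounds are tight in the worst case for a given gap $\epsilon$. They do not give the complexity for each individual row $(p_{1j})$. The remark after Theorem 10 shows that such a formula would have to depend on the shape of the row near rank $k$.

The league keeps every player busy in every season. We do not know whether the optimal number of rounds can be attained together with the optimal number of games. It would also be useful to know whether a league with few divisions and short matches enjoys a version of Lemma 6 with practical constants.
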